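\documentclass[1p]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{The Sample-Size Exponent for Prevalence Estimates from Any Panel of Conditionally Independent Assays}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A multiplex panel tests each subject for $d$ conditions, and a basic task is to estimate the fraction of the population that has at least one. Unbiased counting estimates of this prevalence can have variance exponential in $d$. Here, we determine, up to an absolute constant factor, the logarithm of the number of subjects needed for root-mean-square error $\delta\le 1/100$ under the worst pattern of co-infection. The result holds for every panel of known assays that are independent given the true status. The assays may be continuous, asymmetric, and all different. Each enters only through the minimum variance of its own prevalence estimate. Equivalently, we treat population recovery over arbitrary binary-input channels. We also find the exact asymptotics when the assays come from a fixed finite list, their variances at zero prevalence have a sum $\Sigma$ of order $d$, and $1\ll\log(1/\delta)\ll d$. The logarithm is then asymptotic to $\kappa[\Sigma\log^2(1/\delta)]^{1/3}$, where $\kappa$ does not depend on the assays. In this regime the variance criterion of Patrone and Kearsley identifies the best cutoffs and gives the exact cost of using them.
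\end{abstract}

\maketitle

\section{Introduction}

The prevalence of a disease can be estimated without deciding which individuals have it \cite{Patrone21}. Let $P(r)$ and $N(r)$ be the probability density functions (PDFs) of a measurement $r$ for positive and negative subjects. At prevalence $w$ the measurement has PDF $Q_w=wP+(1-w)N$. Counting the samples that fall in a set $D$ gives an unbiased estimate whose variance per sample is
\begin{align}
\sigma_D^2(w)=\frac{Q_D(1-Q_D)}{(P_D-N_D)^2}, \label{eq:count}
\end{align}
where $Q_D,P_D,N_D$ are the measures of $D$ under $Q_w,P,N$. Patrone and Kearsley \cite{Patrone22} used a bathtub principle to find $\sigma^2(w)=\inf_D\sigma_D^2(w)$. When the whole measurement is retained, the corresponding minimum is the Cram\'er--Rao variance \cite{Boes}
\begin{align}
V(w)=\left[\int\frac{(P-N)^2}{Q_w}\,dr\right]^{-1},\qquad 0\le w<1. \label{eq:V}
\end{align}
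Here $dr$ is any dominating measure, $0/0=0$, and $V(0)=0$ if the integral diverges. For the binary measurement $\I(r\in D)$, where $\I$ is the indicator function, Eq.\ \eqref{eq:V} reduces to Eq.\ \eqref{eq:count}.

Many surveys apply $d$ assays to each subject. Let assay $i$ have known, distinct distributions $P_i$ and $N_i$. A subject has a status $x\in\{0,1\}^d$ drawn from an unknown and unrestricted distribution $\pi$. Given $x$, the measurements $r_i$ are independent, with PDF $P_i$ if $x_i=1$ and $N_i$ otherwise. We wish to estimate the prevalence of at least one condition,
\begin{align}
q=1-\pi(0).
\end{align}
The same model describes the fraction of infected herds when $d$ animals are tested in each. Let $M(\delta)$ be the least number of subjects for which some estimator has mean-square error at most $\delta^2$ for every $\pi$, and write $L=\log(1/\delta)$. Let $M_{\rm c}(\delta)$ be the same quantity when only the indicators $\I(r_i\in D_i)$ are recorded, for the best fixed domains $D_1,\dots,D_d$.

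Counting extends to many classes by matrix inversion \cite{Luke}. In our setting its variance per sample is $\prod_i[1+\sigma^2_{D_i}(0)]-1$ even when nobody is infected. Biased estimators can do far better, as is known from work on {\it population recovery} \cite{DRWY,MS}. The closest results are those of Polyanskiy, Suresh and Wu \cite{PSW} and of De, O'Donnell and Servedio \cite{DOS}, who treat two kinds of identical assay. If each result is erased with probability $\epsilon$, then $M(\delta)$ is bounded in $d$. If each is flipped with probability $\epsilon$, then
\begin{align}
\log M(\delta)\asymp\left[d\,\frac{\epsilon(1-\epsilon)}{(1-2\epsilon)^2}\,L^2\right]^{1/3} \label{eq:known}
\end{align}
over a range of parameters, where $\asymp$ means equality up to constant factors. Related discrete channels appear in Refs.\ \cite{FO,OS}. These analyses reduce $x$ to its number of ones and use explicit generating functions of the channel. They do not cover general measurements or unequal assays.

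The fraction in Eq.\ \eqref{eq:known} is exactly Eq.\ \eqref{eq:count} at $w=0$. This suggests that single-assay variances govern every panel, and we show that they do. For $a>0$ define
\begin{align}
b_i(a)&=\sup\{w\in[0,\tfrac12]:w\le aV_i(w)\},\qquad t_i(a)=\log^+[2aV_i(\tfrac12)], \label{eq:bt}\\
c_i(a)&=a\,b_i(a)+\min\{a\,t_i(a)^2,\ t_i(a)\}, \label{eq:c}
\end{align}
where $\log^+=\max(\log,0)$. A perfect assay has variance close to $w$ at low prevalence. Thus $b_i(a)$ is roughly the prevalence below which assay $i$ is less than a fraction $a$ as efficient as a perfect one. Our main result (Theorem \ref{thm:main}) is that for every panel and every $\delta\le1/100$,
\begin{align}
\log M(\delta)\asymp\Gamma:=\inf_{0<a\le1/2}\left[\frac La+\sum_{i=1}^dc_i(a)\right] \label{eq:Gamma}
\end{align}
with absolute constants. The same holds for $M_{\rm c}$ with $\sigma_i^2$ in place of $V_i$.

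Theorem \ref{thm:sharp} gives the exact asymptotics when the assays come from a finite list, $\sum_iV_i(0)\asymp d$, and $1\ll L\ll d$. It implies that in this regime
\begin{align}
\frac{\log M_{\rm c}(\delta)}{\log M(\delta)}\sim\left[\frac{\sum_i\sigma_i^2(0)}{\sum_iV_i(0)}\right]^{1/3}. \label{eq:price}
\end{align}
The lower bounds come from letting the prevalence of each condition be a complex number. The mean of an estimator is then an analytic function whose growth is controlled by the variances $V_i$.

\section{Single Assays and Linear Estimators}

We first collect the properties of $V$ that are needed. We drop the index $i$ and write $\mathcal E(w)=w/V(w)$.

\begin{lemma}\label{lem:single}
(i) If $0\le w<1$, $V(w)>0$ and $u\in\mathbb C$, then $\int|Q_u|^2/Q_w\,dr=1+|u-w|^2/V(w)$.

(ii) The function $\mathcal E$ is continuous and nondecreasing on $(0,1)$. Moreover, $V(w)\ge(1-w)V(0)$, and $V(w)\to V(0)$ as $w\to0$.

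(iii) For $0<w<1$, the bounded function $f_w=w+V(w)(P-N)/Q_w$ has mean $0$ under $N$ and mean $1$ under $P$, and
\begin{align}
(1-w)\Var_Nf_w+w\Var_Pf_w\le V(w). \label{eq:fvar}
\end{align}
\end{lemma}
{\bf Proof:} For (i), expand $Q_u=Q_w+(u-w)(P-N)$. The cross term integrates to zero. The first claim in (ii) follows from
\begin{align}
\mathcal E(w)=\int\frac{(P-N)^2}{P+(w^{-1}-1)N}\,dr \label{eq:eff}
\end{align}
and dominated convergence. The inequality follows from $Q_w\ge(1-w)N$, and together with Fatou's lemma it gives the limit. For (iii), $f_w$ integrates to $w$ against $Q_w$ and to $1$ against $P-N$, which gives the means. Its variance under $Q_w$ is $V(w)$, so the law of total variance gives Eq.\ \eqref{eq:fvar}. \qed

\medskip

For $z\in\mathbb C$, the function $g=1+(z-1)f_w$ therefore has mean $1$ under $N$ and mean $z$ under $P$, with
\begin{align}
\E_N|g|^2=1+|z-1|^2\Var_Nf_w,\qquad \E_P|g|^2=|z|^2+|z-1|^2\Var_Pf_w. \label{eq:g}
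\end{align}

Return now to the panel, and let $\E_x$ denote expectation given the status $x$. For a bounded function $G(r_1,\dots,r_d)$, call $\max_x|\E_xG-\I(x=0)|$ its {\it bias} and $\max_x\E_x|G|^2$ its {\it size}. If $G$ is real, one minus its average over $M$ subjects estimates $q$ with mean-square error at most
\begin{align}
{\rm bias}^2+{\rm size}/M. \label{eq:mse}
\end{align}
The next lemma shows that no other estimators need be considered. It is a form of the duality in Refs.\ \cite{PSW,PW}, and we include the short proof.

\begin{lemma}\label{lem:dual}
(i) Let $\beta,\tau>0$. Suppose that no real $G$ has bias at most $\beta$ and size at most $\tau^{-2}$. Then there is a real function $\Delta(x)$ with $\sum_x|\Delta(x)|=1$, $\Delta(0)\ge\beta$, and
\begin{align}
\Big|\sum_x\Delta(x)\E_xG\Big|\le\tau\,{\rm size}(G)^{1/2} \label{eq:Delta}
\end{align}
for all bounded complex $G$.

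(ii) If $M$ subjects suffice for root-mean-square error $\delta$, then $M\ge(9\delta)^{-2}$, and some real $G$ has bias at most $16\delta$ and size at most $M$.
\end{lemma}
{\bf Proof:} (i) Add the cube $[-\beta,\beta]^{2^d}$ to the set of vectors $(\E_xG)_x$ with $G$ real and of size at most $\tau^{-2}$. The result is convex and omits the vector $(\I(x=0))_x$. A separating functional $\Delta$, normalized in $\ell^1$, satisfies
\[
1\ge\Delta(0)\ge\beta+\sup_G\sum_x\Delta(x)\E_xG .
\]
This gives Eq.\ \eqref{eq:Delta} for real $G$. For complex $G$, multiply by a phase and take the real part.

(ii) Put $\tau=M^{-1/2}$. Suppose the measurement distributions under $\pi'$ and $\pi$ have $\chi^2$ divergence at most $\tau^2/2$. Their $M$-fold products then have divergence at most $e^{1/2}-1$, and hence total variation distance at most $1/2$. The two mean-square errors of any estimator therefore sum to at least $[\pi'(0)-\pi(0)]^2/4$, so that
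\begin{align}
|\pi'(0)-\pi(0)|\le3\delta. \label{eq:lecam}
\end{align}
First let $\pi$ be uniform on $0$ and one other status, and let $\pi'$ move mass $\tau/3$ between them. This yields $\tau\le9\delta$.

Now suppose that the required $G$ does not exist, and take $\Delta$ from (i) with $\beta=16\delta$. The expression $2\sum_x\Delta(x)\E_xG-\E_\pi G^2$ is concave in real $G$ and affine in $\pi$, which ranges over a compact simplex. For each $G$ its minimum over $\pi$ is at most $\tau^2$. By the minimax theorem \cite{Fan}, a single $\pi_0$ works for all $G$. Rescaling $G$ gives
\[
\Big[\sum_x\Delta(x)\E_xG\Big]^2\le\tau^2\,\E_{\pi_0}G^2 .
\]
In particular, $m=\sum_x\Delta(x)$ satisfies $|m|\le\tau$. Centering $G$ shows that the same inequality holds for $\Delta'=\Delta-m\pi_0$. Both $\pi=(|\Delta|+\pi_0)/2$ and $\pi'=\pi+\Delta'/2$ are probability distributions, and $(\E_{\pi'}G-\E_\pi G)^2\le\tau^2\E_\pi G^2/2$ for all $G$. Hence Eq.\ \eqref{eq:lecam} applies. But $\pi'(0)-\pi(0)\ge(16\delta-\tau)/2>3\delta$, a contradiction. \qed

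\medskip

Given $G$ as in Lemma \ref{lem:dual}(ii), define the polynomial
\[
\Phi(u)=\int G(r)\prod_iQ_{i,u_i}(r_i)\,dr,\qquad u\in\mathbb C^d .
\]
For $u\in[0,1]^d$ this is the mean of $G$ when the conditions occur independently with prevalences $u_i$. Thus
\begin{align}
\Big|\Phi(u)-\prod_i(1-u_i)\Big|\le16\delta,\qquad u\in[0,1]^d. \label{eq:real}
\end{align}
For complex $u$ and any $w\in[0,1)^d$, the Cauchy--Schwarz inequality and Lemma \ref{lem:single}(i) give
\begin{align}
|\Phi(u)|^2\le M\prod_i\left[1+\frac{|u_i-w_i|^2}{V_i(w_i)}\right], \label{eq:complex}
\end{align}
where a factor with $u_i=w_i$ equals $1$. Both of our lower bounds rest on Eq.\ \eqref{eq:complex}.

\section{Optimal Prevalence Estimation for Arbitrary Panels}

In this section $C$ denotes absolute constants. Note that $t_i(a)>0$ exactly when $\mathcal E_i(1/2)<a$. In that case $b_i(a)=1/2$ and $V_i(1/2)=e^{t_i}/(2a)$.

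A product of the functions $g$ in Eq.\ \eqref{eq:g} has mean $\prod_iz_i^{x_i}$. We want this quantity at $z=0$, but it is cheap to estimate only when all $z_i$ are near $1$. We therefore join the two regions by an analytic disk and extrapolate from a short arc using Carleman's formula \cite{Aizenberg}. Short arcs play a similar role in Refs.\ \cite{BE,PSW,DOS}. Here the coordinates belonging to weak assays are also allowed to leave the unit disk.

\begin{lemma}\label{lem:upper}
For $0<a\le1/2$ and $\delta\le1/100$, some real $G$ has bias at most $\delta/2$ and size at most $\exp\{C[L/a+\sum_ic_i(a)]\}$.
\end{lemma}
{\bf Proof:} Consider the circle $\xi=(1-a/2)e^{{\rm i}\vartheta}$, $|\vartheta|\le\pi$, and its arc $|\vartheta|\le a/2$. On the circle $|1-\xi|\ge|\vartheta|/2$, and on the arc
\begin{align}
|1-\xi|^2\le a^2/2\le a(1-|\xi|^2). \label{eq:arc}
\end{align}
For each $i$ we choose $w_i$ and an analytic function $z_i(\xi)$ with $z_i(0)=0$, and we set $g_i=1+(z_i-1)f_{i,w_i}$.

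If $t_i=0$, take $z_i=\xi$ and $w_i=\min(b_i+1/d,1/2)$. Then $\mathcal E_i(w_i)\ge a$, so by Eq.\ \eqref{eq:fvar} the variances of $f_{i,w_i}$ under $N_i$ and $P_i$ are at most $2w_i/a$ and $1/a$. By Eqs.\ \eqref{eq:g} and \eqref{eq:arc}, the corresponding second moments of $g_i$ on the arc are at most $1+aw_i$ and $1$.

If $t_i>0$, take $w_i=1/2$, so that both variances are at most $e^{t_i}/a$. With $\gamma=4at_i$, define
\begin{align}
Y=\exp\left(-\frac{\gamma\xi}{1-\xi}\right),\qquad z_i=\xi+(1-\xi)(1-Y)^3 .
\end{align}
The identity $2\re[\xi/(1-\xi)]=(1-|\xi|^2)/|1-\xi|^2-1$ shows that $|Y|\le e^{\gamma/2}$ on the circle and $|Y|\le e^{-t_i}$ on the arc. Since $1-z_i=(1-\xi)(3Y-3Y^2+Y^3)$, on the arc we have $|1-z_i|\le5ae^{-t_i}$. Both second moments of $g_i$ are there at most $1+48a=1+96ab_i$.

We must also bound $z_i$ off the arc when $t_i>0$. If $\gamma>1$, then $\log^+|z_i|\le C\gamma$. If $\gamma\le1$, then $|1-Y|\le3\min(1,\gamma/|1-\xi|)$, so that $|z_i|\le1+27\min(\gamma,4\gamma^3/\vartheta^2)$. Either way,
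\begin{align}
\int_{-\pi}^{\pi}\log^+|z_i|\,d\vartheta\le C\min(\gamma^2,\gamma)\le Ca\,c_i(a). \label{eq:excursion}
\end{align}
When $t_i=0$ this integral vanishes.

Let $O$ be the outer function on $|\xi|<1-a/2$ whose boundary modulus is $(\delta/2)\prod_i\max(1,|z_i|)^{-1}$ off the arc and a constant $e^B$ on it. Choose $B$ and the phase so that $O(0)=1$. This means that $\log|O|$ has mean zero on the circle, so Eq.\ \eqref{eq:excursion} gives $B\le C[L/a+\sum_ic_i(a)]$. Define
\begin{align}
G(r)=\re\frac1{2\pi}\int_{-a/2}^{a/2}O(\xi)\prod_ig_i(r_i;\xi)\,d\vartheta. \label{eq:estimator}
\end{align}
Given $x$, the integrand has mean $O\prod_iz_i^{x_i}$. This bounded analytic function has average $\I(x=0)$ over the whole circle, and its modulus off the arc is at most $\delta/2$. This bounds the bias. By Minkowski's inequality, the size is at most $\exp[2B+1+96\sum_ic_i(a)]$. \qed

\medskip

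For the converse we restrict $\Phi$ to a curve along which each condition becomes more common at its own speed. Along this curve $\Phi$ must fall quickly from nearly $1$ to nearly $0$, which an analytic function of slow growth cannot do. The choice of curve was suggested by the polynomial method for the OR function \cite{BCWZ} and by quantum search with unequal costs \cite{Ambainis}.

\begin{lemma}\label{lem:lower}
If $M$ subjects suffice for root-mean-square error $\delta\le1/100$, then $\Gamma\le C\log M$.
\end{lemma}
{\bf Proof:} Let $T=\log M$ and take $G$ from Lemma \ref{lem:dual}(ii), which also gives $T\ge L$. Put
\[
\epsilon=10^{-3},\qquad y=\epsilon L/T,\qquad a=\epsilon y,
\]
so that $aL/y^2=T$. Evaluate $b_i$ and $t_i$ at this $a$. We claim that
\begin{align}
\sum_i\min\{b_i+t_i^2/16,\ y^{-2}\}<4L/y^2. \label{eq:claim}
\end{align}
If not, choose $\gamma_i\ge0$ with $\gamma_i^2$ at most the $i$th summand and $\sum_i\gamma_i^2=4L/y^2$. Define the entire function
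\[
\phi(\lambda)=\Phi(u),\qquad u_i=\sin^2(\gamma_i\sqrt\lambda).
\]
By Eq.\ \eqref{eq:real}, $|\phi(0)|\ge4/5$ and $|\phi|\le5/4$ on $[0,\infty)$. For $y^2/4\le\lambda\le y^2$ we have $\gamma_i\sqrt\lambda\le1$, so $\prod_i\cos^2(\gamma_i\sqrt\lambda)\le\exp(-\lambda\sum_i\gamma_i^2)\le\delta$. Hence $|\phi|\le17\delta$ on this interval.

Next let $|\lambda|\le1$, and apply Eq.\ \eqref{eq:complex}. If $\gamma_i=0$, take $w_i=0$. If $0<\gamma_i^2\le b_i$, take $w_i=\gamma_i^2$. Then $|u_i|\le\sinh^2\gamma_i\le2w_i$ and $\mathcal E_i(w_i)\le a$, so the $i$th factor is at most $1+9a\gamma_i^2$. If $\gamma_i^2>b_i$, then $t_i>0$, $\gamma_i^2>1/2$ and $\gamma_i\le2^{-1/2}+t_i/4$. Take $w_i=1/2$. Since $|u_i-1/2|\le e^{2\gamma_i}/2$, the factor is at most
\[
1+\tfrac12ae^{4\gamma_i-t_i}\le1+9a\le1+18a\gamma_i^2 .
\]
Altogether $\log|\phi|\le T/2+36aL/y^2\le37T$ on the unit disk.

Now consider $\phi(y^2(1-v^2)/4)$ on the half-disk $\re v>0$, $|v|<1/y$. Its modulus is at most $e^{37T}$ on the semicircle, at most $5/4$ on the diameter, and at most $17\delta$ on the part of the diameter where $|v|\le\sqrt3$. Seen from $v=1$, the semicircle has harmonic measure $(4/\pi)\arctan y\le4y/\pi$. The central segment has harmonic measure $2/3$ in the half-plane, and hence at least $2/3-4y/\pi\ge3/5$ in the half-disk. Subharmonicity of $\log|\phi|$ gives
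\[
\log\tfrac45\le\tfrac35\log(17\delta)+\log\tfrac54+148\,yT/\pi .
\]
The last term is at most $L/20$, so $L<4$. This contradicts $\delta\le1/100$ and proves Eq.\ \eqref{eq:claim}.

Let $\mathcal B$ be the set of $i$ with $b_i+t_i^2/16>y^{-2}$. Equation \eqref{eq:claim} gives $|\mathcal B|<4L$ and
\[
\sum_{i\notin\mathcal B}c_i(a)\le16a\cdot4L/y^2=64T .
\]
Split $\mathcal B$ into at most $16$ groups, each with at most $L/2$ elements. For one such group $\mathcal A$, sum $(-1)^{|x|}\E_xG$ over the statuses supported in $\mathcal A$, where $|x|=\sum_ix_i$. The bias bound yields
\[
\int G\prod_{i\in\mathcal A}(N_i-P_i)\prod_{i\notin\mathcal A}N_i\,dr\ \ge\ 1-16\delta\,2^{L/2}\ \ge\ \tfrac15 .
\]
Apply the Cauchy--Schwarz inequality with the PDF $\prod_{i\in\mathcal A}Q_{i,1/2}\prod_{i\notin\mathcal A}N_i$. Since $t_i>0$ on $\mathcal B$, we find
\[
\tfrac1{25}\le M\prod_{i\in\mathcal A}V_i(\tfrac12)^{-1}\le M\prod_{i\in\mathcal A}e^{-t_i}.
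\]
Thus $\sum_{\mathcal A}t_i\le2T$ and $\sum_{\mathcal B}c_i(a)\le33T$. Finally $L/a=10^6T$, so that $\Gamma\le(10^6+97)T$. \qed

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $d$, every panel of known, conditionally independent assays with $P_i\ne N_i$, and every $\delta\le1/100$,
\begin{align}
\Gamma/C\le\log M(\delta)\le C\,\Gamma .
\end{align}
The same bounds hold for $M_{\rm c}(\delta)$ when $V_i$ is replaced by $\sigma_i^2$ in Eq.\ \eqref{eq:bt}.
\end{theorem}
{\bf Proof:} The first statement follows from Eq.\ \eqref{eq:mse} and Lemmas \ref{lem:upper} and \ref{lem:lower}. For the second, apply the first to each choice of domains. (A domain with $P_D=N_D$ makes $q$ unidentifiable and can be excluded.) It remains to show, for one assay and fixed $a$, that the infimum of $c_D$ over $D$ is the value $c$ computed from $\sigma^2$.

By Lemma \ref{lem:single}(ii), the sets in Eq.\ \eqref{eq:bt} are intervals starting at $0$. Hence $b=\inf_Db_D$, and clearly $t=\inf_Dt_D$. If $b<1/2$, then domains with $b_D$ close to $b$ have $t_D=0$. If $b=1/2$, then $b_D=1/2$ for all $D$. In both cases the two infima are approached simultaneously. \qed

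\medskip

{\bf Remark:} The optimal domain of Ref.\ \cite{Patrone22} depends on the prevalence being estimated. The proof above shows which prevalence to use in a panel. Up to the constant in the exponent, it suffices to minimize Eq.\ \eqref{eq:count} at, or just above, $w=b_i(a)$, where $a$ nearly attains the infimum in Eq.\ \eqref{eq:Gamma} computed from the $\sigma_i^2$. This value depends only on the assays and on $\delta$.

{\bf Remark:} Exchanging $P_i$ with $N_i$ wherever $x_i=1$ gives the same theorem for the prevalence $\pi(x)$ of any specified profile $x$.

\section{The Exact Cost of Counting}

Theorem \ref{thm:main} cannot distinguish variances that differ by a constant factor, so a precise comparison of $M$ and $M_{\rm c}$ requires more. The leading constant comes from an extremal problem that does not involve the assays. Call a real rational function $F$ and a number $h>0$ {\it admissible} if $F(s)=1-A/s+O(s^{-2})$ at infinity and
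\begin{align}
|F(s)|\le\exp[-h(1-|s|^2)_+]\qquad\text{for }\re s\ge0 .
\end{align}
Let $A_\star$ be the infimum of $A/h$ over admissible pairs, and let $\kappa=(4/A_\star)^{2/3}$.

\begin{lemma}\label{lem:kappa}
One has $4/(3\pi)\le A_\star\le4/5$. Thus $2.9<\kappa<4.5$.
\end{lemma}
{\bf Proof:} For $X>0$, the Poisson inequality gives
\[
\log|F(X)|\le-\frac h\pi\int_{-1}^1\frac{X(1-y^2)}{X^2+y^2}\,dy .
\]
Letting $X\to\infty$ yields the lower bound. For the upper bound, the function $F=1-\epsilon/(s+\frac12)$ satisfies $\log|F|\le-\epsilon(1-\epsilon)\re[1/(s+\frac12)]$. On the semicircle $|s|=y\le1$ this real part is monotone in $\re s$. It is therefore at least the smaller of $1/(2y^2+\frac12)$ and $1/(y+\frac12)$, both of which exceed $\frac54(1-y^2)$. Let $\epsilon\to0$. \qed

\medskip

For the rest of this section we consider a sequence of panels, accuracies and numbers $\Sigma$ with
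\begin{align}
L\to\infty,\qquad L/d\to0,\qquad \Sigma\asymp d. \label{eq:regime}
\end{align}
Constants may depend on the sequence, but not on $d$. Fix $k>0$ and define
\begin{align}
U=\frac k2(\Sigma L^2)^{1/3},\qquad\theta=\sqrt{\frac{2U}\Sigma},\qquad\rho=\frac{2L}{U\theta}=4k^{-3/2},\qquad s=\frac2\theta\,\frac{1-z}{1+z}. \label{eq:scales}
\end{align}
Then $\theta\to0$, $U/\theta=o(d)$, and $L+\log d=o(U)$. Also $k>\kappa$ exactly when $\rho<A_\star$. The map $z\mapsto s$ sends the unit disk to the right half-plane and sends $0$ to $X=2/\theta$. On this half-plane,
\begin{align}
|1-z|\le\theta|s|,\qquad\frac{1-|z|^2}{|1-z|^2}=\frac{2\re s}{\theta|s|^2}. \label{eq:cayley}
\end{align}

\begin{lemma}\label{lem:sharpupper}
Assume that the assays come from a fixed finite list, that $\Sigma=\sum_iV_i(0)$, and that $k>\kappa$. Then $\log M(\delta)\le(2+o(1))U$.
\end{lemma}
{\bf Proof:} By Eq.\ \eqref{eq:mse}, it suffices to find, for large $d$, a $G$ of bias at most $\delta/2$ and size at most $e^{2U}$. Suppose this fails along a subsequence, and take $\Delta$ from Lemma \ref{lem:dual}(i). The polynomial $H(z)=\sum_x\Delta(x)z^{|x|}$ is bounded by $1$ on the disk, and $H(0)\ge\delta/2$.

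Fix a small $\eta>0$. By Lemma \ref{lem:single}, there is a fixed $w>0$ with $\sum_i\Var_{N_i}f_{i,w}\le(1+\eta)\Sigma$. Let $\mathcal K=\{\re s\ge\eta,\ |s|\le2\}$ and $g_i=1+(z-1)f_{i,w}$. For $s\in\mathcal K$ and large $d$, Eqs.\ \eqref{eq:g} and \eqref{eq:cayley} give $\E_{P_i}|g_i|^2\le1$. Thus $\prod_ig_i$ has size at most $\exp[2U(1+\eta)|s|^2]$, and Eq.\ \eqref{eq:Delta} gives
\[
\log|H|\le U[(1+\eta)|s|^2-1]\qquad\text{on }\mathcal K .
\]

By Carath\'eodory's theorem \cite[Theorem I.2.1]{Garnett}, an analytic function bounded by $1$ on the disk is a locally uniform limit of finite Blaschke products. Hence there are finitely many points $s_j$ with $\re s_j>0$ such that the functions $\psi_j(s)=\log|(s+\bar s_j)/(s-s_j)|$ satisfy
\begin{align}
\sum_j\psi_j(X)\le L+1,\qquad\sum_j\psi_j(s)\ge U[1-(1+\eta)|s|^2]-1\quad\text{on }\mathcal K. \label{eq:green}
\end{align}
Since $|s+\bar s_j|^2-|s-s_j|^2=4\re s\,\re s_j$, we have
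\[
\frac{2\re s\,\re s_j}{|s+\bar s_j|^2}\le\psi_j(s)\le\frac{2\re s\,\re s_j}{|s-s_j|^2}.
\]
The left inequality at $s=X$ shows that the numbers $m_j=2\re s_j/(1+|s_j|/X)^2$ sum to at most $X(L+1)=(\rho+o(1))U$. If $|s_j|>\sqrt X$, the right inequality gives $\psi_j\le32m_j/X$ on $\mathcal K$. Discarding these points therefore costs only $o(U)$ in Eq.\ \eqref{eq:green}. The remaining points satisfy $\sum_j2\re s_j\le(\rho+o(1))U$.

Using the remaining points, put
\[
F_0(s)=\prod_j\frac{s+\eta-s_j}{s+\eta+\bar s_j},\qquad F(s)=F_0(s)\overline{F_0(\bar s)}.
\]
This is a real rational function bounded by $1$ on the half-plane, and its coefficient $A$ is at most $2(\rho+o(1))U$. For $\re s\ge0$, $|s|\le1$ and large $d$, Eq.\ \eqref{eq:green} gives $\log|F|\le2U(|s|^2-\nu^2)$, where $\nu^2=1-6\eta$. Therefore $F(\nu s)$ and $h=2U\nu^2$ are admissible, which forces $A_\star\le\rho/\nu^3$. For small $\eta$ this contradicts $\rho<A_\star$. \qed

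\medskip

In the converse we distribute infections among the conditions in proportion to their variances. This is why the variances add.

\begin{lemma}\label{lem:sharplower}
Assume that $\Sigma=\sum_iv_i$, where $0\le v_i\le\bar v$ for a fixed $\bar v$, and that $k<\kappa$. For all large $d$, every panel with $V_i(0)\ge v_i$ has $\log M(\delta)>2U$.
\end{lemma}
{\bf Proof:} Suppose not, and take $G$ of bias at most $16\delta$ and size at most $e^{2U}$. Define
\[
\phi(\lambda)=\Phi(u),\qquad u_i=1-e^{-v_i\lambda/\Sigma}.
\]
Throw $j$ balls into $d$ boxes with probabilities $v_i/\Sigma$, let $x$ mark the occupied boxes, and let $\phi_j$ be the resulting mean of $G$. Then $|\phi_j-\I(j=0)|\le16\delta$. A Poisson number of balls occupies the boxes independently, so $e^\lambda\phi(\lambda)=\sum_j\phi_j\lambda^j/j!$. That is, $\phi_j=(1+\partial)^j\phi(0)$, where $\partial=d/d\lambda$. Any polynomial $H$ therefore satisfies
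\begin{align}
|H(0)|\le16\delta\|H\|_1+|H(1+\partial)\phi(0)|, \label{eq:test}
\end{align}
where $\|H\|_1$ is the sum of the moduli of its coefficients. We will construct an $H$ that violates this inequality.

First we express the last term as an integral. Fix $R>0$, to be chosen below. Let $\lambda'$ be the point of $[0,R]$ nearest to $\lambda$, and let $y=|\lambda-\lambda'|/\Sigma$. Apply Eq.\ \eqref{eq:complex} with $w_i=1-e^{-v_i\lambda'/\Sigma}$. For $v_i>0$, Lemma \ref{lem:single}(ii) bounds the $i$th factor by
\[
1+(e^{v_iy}-1)^2/v_i\le1+v_iy^2e^{2v_iy}.
\]
The logarithm of this is at most $\mu v_iy^2$, where $\mu=\min(e^{2\bar vy},8+2\bar v)$. To check the second bound in $\mu$, use $e^2<8$ when $v_iy\le1$, and $v_iy^2+2v_iy\le(1+2\bar v)v_iy^2$ otherwise. Thus $\log|\phi|\le U+\mu\Sigma y^2/2$.

Define $\zeta(\lambda)=\mu\,\overline{(\lambda-\lambda')}/\Sigma$, which has Lipschitz constant $O(1/\Sigma)$. Since $\re(\zeta\lambda)=\mu\Sigma y^2+R(\re\zeta)_+$,
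\begin{align}
\log|\phi(\lambda)e^{-\zeta\lambda}|\le U-\mu\Sigma y^2/2-R(\re\zeta)_+. \label{eq:decay}
\end{align}
Apply the Cauchy--Pompeiu formula at a point $\lambda_0$ to the rapidly decaying function $\phi(\lambda)e^{-\zeta(\lambda)(\lambda-\lambda_0)}$. This gives a weighted Cauchy formula of the type in Ref.\ \cite{BA},
\[
\phi(\lambda_0)=\frac1\pi\int_{\mathbb C}\phi(\lambda)\,e^{-\zeta(\lambda)(\lambda-\lambda_0)}\,\frac{\partial\zeta}{\partial\bar\lambda}\,d^2\lambda .
\]
Differentiating in $\lambda_0$ at $0$, we obtain
\begin{align}
|H(1+\partial)\phi(0)|\le\frac C\Sigma\int_{\mathbb C}J\,d^2\lambda,\qquad J=|H(1+\zeta)\,\phi(\lambda)\,e^{-\zeta\lambda}|. \label{eq:pairing}
\end{align}

Next we construct $H$. Since $\rho>A_\star$, there are an admissible pair $(F,h)$ and $0<\eta<1/2$ such that $\nu^3A/h<\rho$, where now $\nu^2=1+3\eta$. Let $m=\lceil\nu^2U/h\rceil$ and
\[
H_\infty(z)=(1-z)^2F(s/\nu)^m .
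\]
The expansion of $F$ at infinity gives
\begin{align}
\log H_\infty(0)=-(1+o(1))\,\frac{\nu^3A}{h\rho}\,L. \label{eq:H0}
\end{align}
We have $|1-z|^2|ds/dz|=\theta|s|^2$, and $s^2F'(s)$ is bounded on the half-plane. Hence $|H_\infty'|\le C(1+m\theta)\le CL$ on the unit circle. By the Cauchy--Schwarz inequality and Parseval's identity, $\|H_\infty\|_1\le CL$.

The function $F$ is continuous on a neighborhood of the closed half-plane in the Riemann sphere. So there is a fixed $\alpha>0$ such that, for large $d$,
\begin{align}
|F(s/\nu)|^m\le\exp\{U[\eta-(\nu^2-|s|^2)_+]\} \label{eq:Fm}
\end{align}
whenever $\re s\ge-2\alpha$ or $|s|\ge1/\alpha$. For small $\theta$ these regions cover the image of the disk $|z|\le1+\alpha\theta$. Let $H$ be the Taylor polynomial of $H_\infty$ of degree $n=\lceil C_1U/\theta\rceil$. If $C_1$ is large, Cauchy's estimates show that $|H-H_\infty|\le e^{-\nu^2U}$ for $|z|\le1+\alpha\theta/2$. On this smaller disk, $|H|$ is therefore at most $6$ times the right side of Eq.\ \eqref{eq:Fm}.

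Finally we bound $J$. Set $R=n+8U/(\alpha\theta)$. For every $\zeta$,
\[
|H(1+\zeta)|\le CL\max(1,|1+\zeta|)^n\le CL\exp[n(\re\zeta)_++n|\zeta|^2/2].
\]
Here $|\zeta|=\mu y$, the factor $\mu\ge1$ is bounded, and $n=o(\Sigma)$. Combining this with Eq.\ \eqref{eq:decay} and $\Sigma=2U/\theta^2$ yields
\[
\log J\le\log(CL)+U-\frac U2\Big(\frac y\theta\Big)^2-\frac{8U}{\alpha\theta}(\re\zeta)_+ .
\]
If $y\ge2\theta$, this gives $J\le CL\exp[-U(y/\theta)^2/4]$. If $y<2\theta$ and $\re\zeta\ge\alpha\theta/4$, it gives $J\le CLe^{-U}$. In the remaining case, $z=1+\zeta$ lies in the disk $|z|\le1+\alpha\theta/2$, and $\mu\Sigma y^2/2=U(|s|^2+o(1))$. Equations \eqref{eq:decay} and \eqref{eq:Fm} then give
\[
\log J\le U[\eta-(\nu^2-|s|^2)_++1-|s|^2+o(1)]\le-(2\eta-o(1))U .
\]
The set $\{y\le j\theta\}$ has area $O(j^2d^2)$ for $j\ge1$, and $\log d=o(U)$. So the right side of Eq.\ \eqref{eq:pairing} is at most $e^{-\eta U}\le\delta$ for large $d$. Equation \eqref{eq:test} now gives $H(0)\le CL\delta$. This contradicts Eq.\ \eqref{eq:H0}, because $\nu^3A/(h\rho)<1$ and $L\to\infty$. \qed

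\begin{theorem}\label{thm:sharp}
Let the assays be conditionally independent and drawn, with repetition, from a fixed finite list of known assays. Let $L\to\infty$ and $L/d\to0$. Then
\begin{align}
\log M(\delta)\sim\kappa\Big[L^2\sum_iV_i(0)\Big]^{1/3},\qquad
\log M_{\rm c}(\delta)\sim\kappa\Big[L^2\sum_i\sigma_i^2(0)\Big]^{1/3},
\end{align}
where each relation holds provided that its sum is at least a positive constant times $d$.
\end{theorem}
{\bf Proof:} The first relation follows from Lemmas \ref{lem:sharpupper} and \ref{lem:sharplower} with $v_i=V_i(0)$, on letting $k\to\kappa$. For the second, Lemma \ref{lem:sharplower} with $v_i=\sigma_i^2(0)$ applies to every choice of domains at once. Conversely, choose for each assay on the list a domain with $\sigma_D^2(0)\le\sigma^2(0)+\eta$. Apply Lemma \ref{lem:sharpupper} to the resulting binary assays and let $\eta\to0$. \qed

\medskip

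{\bf Remark:} The first relation also applies to any fixed choice of cutoffs, with $\sum_i\sigma^2_{D_i}(0)$ as the sum. To first order in this regime, the design of a panel thus separates into $d$ copies of the problem in Ref.\ \cite{Patrone22}, each posed at zero prevalence.

\section{Examples and Discussion}

\subsection{Examples Applied to Model Assays}

For simplicity, let the $d$ assays be identical.

{\it Perfect specificity.} By Eq.\ \eqref{eq:eff}, as $w\to0$ the efficiency $\mathcal E(w)$ decreases to $p_0=\int_{N=0}P\,dr$. This is the best sensitivity attainable with no false positives. If $p_0>0$, then $c(p_0/2)=0$, so $\log M(\delta)\le CL/p_0$ for all $d$. If $p_0=0$, then $c(a)$ is positive and nondecreasing, so $\Gamma\to\infty$ with $d$. For $\delta\le1/100$, the required number of subjects is therefore bounded in $d$ if and only if some set of outcomes is possible for positives and impossible for negatives.

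{\it Power-law assays.} Let $N(r)=1$ and $P(r)=\gamma r^{\gamma-1}$ on $(0,1)$, with $0<\gamma<1$ fixed. The best sensitivity at false positive rate $\alpha$ is then $\alpha^\gamma$. Split the integral in Eq.\ \eqref{eq:eff} at the point where $P=1/w$. This shows that $\mathcal E(w)$ has order $w^{\gamma/(1-\gamma)}$, $w\log(1/w)$ or $w$, according as $\gamma$ is less than, equal to, or greater than $1/2$. For $d\ge2L$, Theorem \ref{thm:main} gives, with constants depending on $\gamma$,
\begin{align}
\log M(\delta)\asymp
\begin{cases}
d^{\gamma/(1+\gamma)}L^{1/(1+\gamma)}, & \gamma<1/2,\\
[dL^2/\log(d/L)]^{1/3}, & \gamma=1/2,\\
(dL^2)^{1/3}, & \gamma>1/2.
\end{cases}
\end{align}
Thus every power of $d$ between the erasure value $0$ and the bit-flip value $1/3$ occurs. At $\gamma=1/2$ we have $\sigma^2(0)=\inf_\alpha\alpha(1-\alpha)/(\sqrt\alpha-\alpha)^2=1$. For $1\ll L\ll d$ it follows that $\log M_{\rm c}\sim\kappa(dL^2)^{1/3}$, so counting costs more than any fixed power of $M$.

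{\it Gaussian assays.} Let $N$ and $P$ be normal with unit variance and means $0$ and $\beta$. Then $V(0)=1/(e^{\beta^2}-1)$. For fixed $\beta\neq0$ and $1\ll L\ll d$,
\[
\log M(\delta)\sim\kappa\,[dL^2/(e^{\beta^2}-1)]^{1/3}.
\]
As $\beta\to0$, the function $(P/N-1)/\beta$ tends to $r$ in $L^2(N)$. Hence $\sigma^2(0)/V(0)$ tends to the classical one-bit loss $\pi/2$. By Eq.\ \eqref{eq:price}, the best cutoffs for a weak Gaussian assay raise the sample size to a power close to $(\pi/2)^{1/3}\approx1.16$.

\subsection{Limitations and Open Directions}

Theorem \ref{thm:main} determines $M(\delta)$ only up to a fixed power, and we have not optimized its constants. Theorem \ref{thm:sharp} identifies the power, but only asymptotically and under its stated assumptions. We do not know a closed form for $\kappa$.

The bounds concern the worst distribution of co-infections, and prior knowledge can help greatly. For example, under a fixed bit-flip rate a polynomial number of samples suffices when few profiles occur \cite{DST}. As in Ref.\ \cite{Patrone22}, we have taken the PDFs to be known exactly. We have also assumed that each measurement depends only on its own condition, which excludes cross-reactivity.

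Finally, each condition here has two states. With more states, such as naive, vaccinated and infected \cite{Luke}, the variance $V_i$ becomes a matrix. Finding the analogue of Eq.\ \eqref{eq:Gamma} in that setting is an open problem.

\begin{thebibliography}{99}

\bibitem{Patrone21} P.~N. Patrone, A.~J. Kearsley, Classification under uncertainty: data analysis for diagnostic antibody testing, Math. Med. Biol. 38 (2021) 396--416.

\bibitem{Patrone22} P.~N. Patrone, A.~J. Kearsley, Minimizing uncertainty in prevalence estimates, arXiv:2203.12792 (2022).

\bibitem{Boes} D.~C. Boes, On the estimation of mixing distributions, Ann. Math. Statist. 37 (1966) 177--188.

\bibitem{Luke} R.~A. Luke, A.~J. Kearsley, P.~N. Patrone, Optimal classification and generalized prevalence estimates for diagnostic settings with more than two classes, arXiv:2210.02366 (2022).

\bibitem{DRWY} Z.~Dvir, A.~Rao, A.~Wigderson, A.~Yehudayoff, Restriction access, in: Proc. ITCS, 2012, pp. 19--33.

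\bibitem{MS} A.~Moitra, M.~Saks, A polynomial time algorithm for lossy population recovery, in: Proc. FOCS, 2013, pp. 110--116.

\bibitem{PSW} Y.~Polyanskiy, A.~T. Suresh, Y.~Wu, Sample complexity of population recovery, in: Proc. COLT, 2017; arXiv:1702.05574.

\bibitem{DOS} A.~De, R.~O'Donnell, R.~A. Servedio, Sharp bounds for population recovery, arXiv:1703.01474 (2017).

\bibitem{FO} S.~T. Flammia, R.~O'Donnell, Pauli error estimation via population recovery, arXiv:2105.02885 (2021).

\bibitem{OS} R.~O'Donnell, S.~Sharma, SPAM tolerance for Pauli error estimation, arXiv:2510.00230 (2025).

\bibitem{PW} Y.~Polyanskiy, Y.~Wu, Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616 (2019).

\bibitem{Fan} K.~Fan, Minimax theorems, Proc. Natl. Acad. Sci. USA 39 (1953) 42--47.

\bibitem{Aizenberg} L.~Aizenberg, Carleman's Formulas in Complex Analysis, Kluwer, 1993.

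\bibitem{BE} P.~Borwein, T.~Erd\'elyi, Littlewood-type problems on subarcs of the unit circle, Indiana Univ. Math. J. 46 (1997) 1323--1346.

\bibitem{BCWZ} H.~Buhrman, R.~Cleve, R.~de~Wolf, C.~Zalka, Bounds for small-error and zero-error quantum algorithms, in: Proc. FOCS, 1999, pp. 358--368.

\bibitem{Ambainis} A.~Ambainis, Quantum search with variable times, Theory Comput. Syst. 47 (2010) 786--807.

\bibitem{Garnett} J.~B. Garnett, Bounded Analytic Functions, Academic Press, 1981.

\bibitem{BA} B.~Berndtsson, M.~Andersson, Henkin--Ramirez formulas with weight factors, Ann. Inst. Fourier 32 (1982) 91--110.

\bibitem{DST} A.~De, M.~Saks, S.~Tang, Noisy population recovery in polynomial time, in: Proc. FOCS, 2016, pp. 675--684.

\end{thebibliography}

\end{document}
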